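# Learning of Generalized Low-Rank Models: Greedy Steps and Full Steps Multiply

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank matrices are commonly learned with two kinds of steps. A greedy step needs one leading singular pair of the gradient, and $T$ of them give error $O(1/T)$. A proximal step needs the whole gradient and a full SVD, and $N$ of them give error $O(1/N^2)$. In this paper, we ask what can be achieved with both budgets. We show that the budgets multiply. On smooth convex objectives, a greedy algorithm with occasional full steps has error $O(1/(NT))$, up to one logarithm and independently of the matrix size. When the gradient is Hölder continuous with exponent $\alpha\in[0,1]$, the rate becomes $N^{-\alpha}T^{-(1+\alpha)/2}$. Lower bounds for randomized algorithms show that these query rates are optimal up to logarithmic factors.

## 1 Introduction

Link prediction, recommendation and robust matrix factorization all lead to the problem

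$$\min_{X\in\mathbb R^{m\times n}} f(X)\;:\;\operatorname{rank}(X)\le r, \tag{1}$$

where $f$ is convex. As (1) is NP-hard, one usually lets the rank of the output grow, and measures the error $f(X)-f(X_*)$ against a reference matrix $X_*$. We assume that

$$\|X_*\|_*\le B,\qquad \|X_*\|_F\le B/\sqrt r. \tag{2}$$

A solution of (1) satisfies (2) with $B=\sqrt r\|X_*\|_F$. For $r=1$, condition (2) describes the whole nuclear norm ball.

One approach is the accelerated proximal algorithm [Beck and Teboulle, 2009]. For $L$-smooth $f$, its error after $N$ iterations is $O(LB^2/(rN^2))$, but each iteration uses a singular value decomposition (SVD). Another approach is greedy [Shalev-Shwartz et al., 2011; Yao and Kwok, 2016]. Here, each iteration needs only a rank-one SVD, but the error after $T$ iterations is $O(LB^2/T)$.

Yao and Kwok [2016] compare these approaches as alternatives. However, one may be able to afford many rank-one steps together with a few full steps. *What is the best error attainable with $T$ rank-one steps and $N$ full steps?* To our knowledge, this question has not been studied, and the best available guarantee is the smaller of the two bounds above.

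We answer it up to logarithmic factors. The results for smooth $f$ and $T\ge rN$ are as follows.

| | full steps | rank-one steps | order of the error |
|---|---|---|---|
| greedy | $0$ | $T$ | $LB^2/T$ |
| accelerated proximal | $N$ | $0$ | $LB^2/(rN^2)$ |
| Theorem 2 | $N$ | $O(T)$ | $LB^2\log(eT/(rN))\,/\,(NT)$ |
| lower bound (Theorem 6) | $N$ | $T$ | $LB^2/(NT)$ |

For example, let $r=1$ and $T=N^2$. Each existing approach guarantees error $O(N^{-2})$, whereas the proposed algorithm has error $O(N^{-3}\log N)$. We also show that the exponent of $N$ equals the Hölder exponent of the gradient. Thus, the multiplicative gain disappears for general nonsmooth objectives.

**Notation**: We take $m\le n$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The $\ell_q$ norm of the singular values is $\|\cdot\|_{(q)}$, and $[X]_k$ is a rank-$k$ truncated SVD of $X$. A function is $L$-smooth if its gradient is $L$-Lipschitz in $\|\cdot\|_F$. For nonsmooth $f$, $\nabla f$ is a fixed choice of subgradient. We write $D_\omega(U,Z)=\omega(U)-\omega(Z)-\langle\nabla\omega(Z),U-Z\rangle$, and $\tilde O$ hides logarithmic factors.

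## 2 Review: Greedy Low-Rank Learning

The GLRL algorithm [Yao and Kwok, 2016] computes the leading singular triple $[u,s,v]$ of $\nabla f(X)$ and moves to $X-\frac sLuv^\top$. This lowers $f$ by at least $s^2/(2L)$. Its economic variant, EGLRL, then optimizes the coefficients of $X$ and $uv^\top$. The new iterate satisfies $\langle\nabla f(X),X\rangle=0$, so its error is at most $B\|\nabla f(X)\|_2$. The rate $O(LB^2/T)$ follows.

The triple is computed by the power method, and the coefficients are computed from function values and directional derivatives. Hence, GLRL never needs the gradient as a whole. We distinguish two ways of accessing $f$.

**Definition 1.** A *cheap query* $(X,\Xi,u,v)$ returns $f(X)$, $\langle\nabla f(X),\Xi\rangle$, $\nabla f(X)^\top u$ and $\nabla f(X)v$. A *full query* at $X$ returns $f(X)$ and $\nabla f(X)$.

Below, $\text{rank1SVD}(g)$ may return any unit vectors $u,v$ with $s=u^\top gv\ge\frac12\|g\|_2$. The power method achieves this with probability $1-\delta$ using $O(\log(m/\delta))$ products [Kuczyński and Woźniakowski, 1992]. A *rank-one step* consists of one such call on a gradient and one directional derivative. A *full step* consists of one full query and $O(1)$ full SVDs.

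## 3 Mixed Budgets with Smooth Objectives

In this section, $f$ is convex and $L$-smooth.

### 3.1 Proposed Algorithm

We use the greedy steps to choose where the next full gradient is taken. The aim is a displacement $V$ that is strongly anti-correlated with the gradient at its own endpoint. Algorithm 1 finds one. As in EGLRL, each step rescales the iterate and adds a rank-one matrix.

> **Algorithm 1.** Greedy$(\phi,\rho,\xi)$.
>
> Initialize $V=0$, and repeat:
> 1. $[u,s,v]=\text{rank1SVD}(g)$, where $g=\nabla\phi(V)$;
> 2. if $\langle g,V\rangle+2\rho s\le\xi$, return $V$;
> 3. $b=\langle g,V\rangle+6\rho s$ and $\theta=\min\{1,\,b/(144L\rho^2)\}$;
> 4. $V\leftarrow(1-\theta)V-6\rho\theta\,uv^\top$.

Algorithm 2 calls this procedure once per full step. It takes an integer $k\ge r$, and we write $T=kN$. Its parameters are

$$p=2+\ln\frac kr,\quad q=\frac p{p-1},\quad \rho=8B\sqrt{\frac pN},\quad \xi=\frac{L\rho^2}{8k},\quad \omega(Z)=(p-1)Lk^{2/p-1}\|Z\|_{(q)}^2.$$

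> **Algorithm 2.** Hybrid GLRL.
>
> Initialize $X=Z=0$ and $A=0$, and repeat $N$ times:
> 1. $a=\frac12+\sqrt{A+\frac14}$, so that $a^2=A+a$;
> 2. $V=\text{Greedy}(\phi,\rho,\xi)$, where $\phi(V)=a^2f\big((AX+a(Z+V))/a^2\big)$;
> 3. $G=\nabla\phi(V)$ (a full query) and $\gamma=\min\{1,\,L\rho/(k\|G\|_2)\}$;
> 4. $Z^+=\arg\min_{\|U\|_*\le B}\ \gamma\langle G,U\rangle+D_\omega(U,Z)$;
> 5. $E=(Z^+-Z)-[Z^+-Z]_k$;
> 6. $X\leftarrow\dfrac{AX+\gamma a(Z+V+E)}{A+\gamma a}$, then $A\leftarrow A+\gamma a$ and $Z\leftarrow Z^+$.
>
> Return $X_N=X$.

An ordinary accelerated method would average $Z^+$ into $X$. Here, the regularizer $\omega$ is too weak for that to be stable. The instability comes only from the $k$ leading singular components of $Z^+-Z$, because the remainder $E$ has a small Frobenius norm. Step 6 therefore replaces these components by the greedy matrix $V$.

### 3.2 Convergence

We first describe the output of the greedy procedure. All proofs are in the appendix.

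**Proposition 1.** *Let $\phi$ be convex and $L$-smooth, and let $0<\xi\le L\rho^2$. Algorithm 1 stops after $O(L\rho^2/\xi)$ rank-one steps. Its output satisfies $\|V\|_*\le6\rho$ and*
$$\langle\nabla\phi(V),V\rangle+\rho\|\nabla\phi(V)\|_2\le\xi. \tag{3}$$

The next theorem shows that the two budgets multiply.

**Theorem 2.** *Algorithm 2 uses $N$ full steps and $O(T)$ rank-one steps. For every $X_*$ satisfying (2),*
$$f(X_N)-f(X_*)\le 256\Big(2+\ln\frac T{rN}\Big)\frac{LB^2}{NT}.$$
*Moreover, $\|X_N\|_*\le(3+48\sqrt{p/N})B$.*

The bound improves on the greedy rate when $N$ is large compared with $p$, and then $\|X_N\|_*=O(B)$. The output can thus be compressed. Sample $j$ of its singular components with probabilities proportional to the singular values, and form the unbiased average. By smoothness, this raises the expected objective by at most $L\|X_N\|_*^2/(2j)$. Error $\epsilon$ is therefore reached with rank $O(LB^2/\epsilon)$, as for EGLRL.

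Under strong convexity, the rank constraint in (1) can be met exactly.

**Corollary 3.** *Let $f$ also be $\mu$-strongly convex, with $\kappa=L/\mu$, and let its unconstrained minimizer $X_*$ have rank at most $r$. Suppose that $NT\ge2^{14}p\kappa r$. Given $d$ and a matrix of rank at most $r$ within Frobenius distance $d$ of $X_*$, one can find another within distance $d/2$ using $N$ full steps and $O(T)$ rank-one steps.*

A full query can be simulated by $m$ cheap ones. Taking $k=m$, we obtain error $\epsilon$ from $\tilde O(m+\sqrt{mLB^2/\epsilon})$ cheap queries alone. In the strongly convex case, each halving takes $\tilde O(m+\sqrt{m\kappa r})$ cheap queries.

### 3.3 Per-Iteration Time Complexity

Consider link prediction, where $f$ is a sum over a set $\Omega$ of observed entries and $|\Omega|\ge n$. Algorithm 1 only needs $V$ on $\Omega$, so a rank-one step takes $\tilde O(|\Omega|)$ time. For $k\le m$, the remaining work in an iteration of Algorithm 2 is to assemble $V$ and compute three SVDs, in $O(m^2n)$ time. Step 4 reduces to a problem on the singular values of $\nabla\omega(Z)-\gamma G$.

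With $k=m$, an iteration thus takes $\tilde O(m^2n)$ time, as does a proximal iteration with a dense SVD. Its error bound is smaller by a factor of order $(m/r)/\log(em/r)$. In exchange, the output lies in a nuclear norm ball of radius $O(B)$ instead of $B$.

### 3.4 Discussion

Conditional gradient sliding [Lan and Zhou, 2016] also combines few gradients with many rank-one SVDs. Its inner steps work on a quadratic model of $f$, and its error bound remains of order $1/T$. Our inner steps work on $f$ itself. Garber [2025] accelerates Frank-Wolfe methods using low-rank SVDs, but needs a complementarity condition and a burn-in phase.

For strongly convex $f$, blockFW [Allen-Zhu et al., 2017] uses $O(\kappa r)$ rank-one SVDs per halving of the error. Accelerated gradient descent uses $O(m\sqrt\kappa)$ gradient-vector products. The bound $\tilde O(\sqrt{m\kappa r})$ improves on both when $r\ll m\ll\kappa r$. Dvurechensky et al. [2021] obtained a related saving for sparse vectors and directional derivatives.

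Algorithm 1 is a Frank-Wolfe method [Jaggi, 2013] with a modified stopping rule. The outer loop follows acceleration with a ball oracle [Carmon et al., 2020; 2024], and the damping by $\gamma$ is from [Carmon et al., 2022]. The new ingredient is the splitting in step 5, which lets $O(k)$ greedy steps stand in for $k$ singular components. For finite sums, a product of two budgets is known from variance reduction [Allen-Zhu, 2017]. No such structure is assumed here.

## 4 Mixed Budgets with Nonsmooth Objectives

We now assume only that $f$ is convex and that, for some $\alpha\in[0,1]$,

$$\|\nabla f(X)-\nabla f(Y)\|_F\le H\|X-Y\|_F^\alpha\quad\text{for all }X\ne Y. \tag{4}$$

The case $\alpha=0$ includes the $\ell_1$ and hinge losses.

### 4.1 Proposed Algorithm

The nonsmooth version of GLRL truncates each subgradient, with a truncation error that must decrease geometrically. This can force the truncation rank up to $m$. Instead, we truncate at a random rank and reweight.

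Let $\ell=\lceil\log_2m\rceil$, and let $\zeta_1,\zeta_2,\dots\in\mathbb R^n$ be independent standard Gaussian vectors. For a matrix $M$, let $\Pi_j$ be the orthogonal projector onto the span of $M\zeta_1,\dots,M\zeta_{2^j}$, with $\Pi_{-1}=0$. Independently, draw $J\in\{0,\dots,\ell\}$ with $\Pr(J\ge j)=2^{-j}$, and set

$$\operatorname{Sk}(M)=\sum_{j=0}^J2^j(\Pi_j-\Pi_{j-1})M.$$

This applies random truncation [Rhee and Glynn, 2015] to the randomized range finder [Halko et al., 2011].

**Proposition 4.** *Computing $\operatorname{Sk}(M)$ takes at most $2(\ell+1)$ products with $M$ or $M^\top$ in expectation. Moreover, $\mathbb E\operatorname{Sk}(M)=M$ and $\mathbb E\|\operatorname{Sk}(M)\|_2^2=O(\log2m)\|M\|_F^2$.*

In comparison, the probing estimator $M\zeta_1\zeta_1^\top$ [Avron et al., 2012] has second moment $(n+2)\|M\|_F^2$.

In this section, let $p=2+\ln m$, $q=p/(p-1)$ and $\omega(Z)=\frac{p-1}2\|Z\|_{(q)}^2$. As $\|\cdot\|_{(p)}\le e\|\cdot\|_2$, Proposition 4 gives a number $1\le\beta=O(\log2m)$ such that

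$$\mathbb E\|\operatorname{Sk}(M)-M\|_{(p)}^2\le\beta\|M\|_F^2. \tag{5}$$

Set $\Theta=2pB^2$, $\lambda=\sqrt{\beta\Theta/(kN^3)}$ and $L=H\lambda^{\alpha-1}$. Algorithm 3 uses the estimator within accelerated variance reduction [Allen-Zhu, 2017; Zhou et al., 2018].

> **Algorithm 3.** Mixed budgets under (4).
>
> Initialize $Z=0$ and $W\in\arg\min_{\|U\|_*\le B}\langle\nabla f(0),U\rangle$. For $i=1-\lceil\log_2k\rceil,\dots,N$:
> 1. set $\tau=\tau_i=2/(\max\{i,1\}+3)$, and make a full query at $W$;
> 2. repeat $k$ times:
>    - $X=(1-\tau)W+\tau Z$;
>    - $\hat g=\nabla f(W)+\operatorname{Sk}(\nabla f(X)-\nabla f(W))$;
>    - $Z\leftarrow\arg\min_{\|U\|_*\le B}\ \langle\hat g,U\rangle+3L\beta\tau D_\omega(U,Z)$;
> 3. $W\leftarrow(1-\tau)W+\tau\bar Z$, where $\bar Z$ is the average of the $k$ new values of $Z$.
>
> Return $W$.

### 4.2 Convergence

**Theorem 5.** *Let $N,k\ge1$, $T=kN$ and $N'=N+\lceil\log_2k\rceil+1$. Algorithm 3 makes $N'$ full queries, and $O(kN'\log2m)$ cheap queries in expectation. Its output satisfies $\|W\|_*\le B$ and*
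$$\mathbb Ef(W)-\min_{\|U\|_*\le B}f(U)=O\left(\frac{H\,(B\log2m)^{1+\alpha}}{N^\alpha\,T^{(1+\alpha)/2}}\right).$$

For $\alpha=1$, this gives the rate of Theorem 2 with the nuclear norm constraint met exactly, at the cost of further logarithms. For $\alpha=0$, the bound does not depend on $N$.

### 4.3 Per-Iteration Time Complexity

Each inner iteration makes $O(\log2m)$ cheap queries in expectation. However, a direct implementation of the update of $Z$ takes $O(m^2n)$ time. Thus, Algorithm 3 saves queries, whereas Algorithm 2 saves both queries and SVDs.

## 5 Lower Bounds

The following theorem allows arbitrary query points, unlimited computation, and an output of any rank and norm.

**Theorem 6.** *There are absolute constants $c,c_0>0$ with the following property. Let $N\ge1$, $1\le r\le k\le m$, $T=kN$ and $n\ge c_0T^5$. Assume that $k=r$ or $r\sqrt k\ge c_0\log2T$. Consider any randomized algorithm that outputs $\hat X$ after at most $N$ full and $T$ cheap queries.*

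*(a) For all $H,B>0$ and $\alpha\in[0,1]$, there is a convex $f$ satisfying (4), with an unconstrained minimizer $X_*$ of rank at most $r$ satisfying (2), such that with probability at least $1/2$,*
$$f(\hat X)-f(X_*)\ge\frac{c\,HB^{1+\alpha}}{N^\alpha\,T^{(1+\alpha)/2}}.$$

*(b) There is a smooth, strongly convex $f$, with $\kappa r\le c_0NT$ and a minimizer $X_*$ of rank at most $r$, such that $f(\hat X)-f(X_*)\ge\frac12[f(0)-f(X_*)]>0$ with probability at least $1/2$.*

*If $n\ge c_0mT^5$, both statements also hold when an exact rank-one SVD of the gradient counts as one cheap query. Ties are then broken by any rule that selects $u$ from $\nabla f(X)\nabla f(X)^\top$.*

The choice $r=k$ gives the lower bound over the nuclear norm ball for every $k\le m$. Once $k\ge c_0^2\log^22T$, it holds even with a rank-one minimizer. Under the conditions of Theorem 6, Theorem 2 is therefore optimal up to the factor $2+\ln(k/r)$. Corollary 3 and Theorem 5 are optimal up to logarithmic factors. Taking $k=m$ shows the same for the bounds $\sqrt{mLB^2/\epsilon}$ and $\sqrt{m\kappa r}$ on wide matrices, in the range where they exceed $m$.

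These bounds count queries. They do not bound running time when the gradient is available explicitly.

## 6 Conclusion

We determined, up to logarithmic factors, how much full gradients help a greedy low-rank learner. With $N$ full and $T\ge rN$ cheap queries, the optimal error in high dimension scales as $N^{-\alpha}T^{-(1+\alpha)/2}$. For smooth objectives, it is attained by rank-one greedy steps together with $O(N)$ full SVDs. We do not know whether the logarithm in Theorem 2 is necessary. The constants have not been optimized, and the algorithms have not been tested empirically.

## Appendix

We use two standard facts. First, for $1<q\le2$, the function $\frac12\|\cdot\|_{(q)}^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_{(q)}$ [Ball et al., 1994]. Note that $(p-1)(q-1)=1$. Second, if $Z^+$ minimizes $\langle g,U\rangle+D_\omega(U,Z)$ over a convex set containing $X_*$, its optimality condition gives

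$$\langle g,Z^+-X_*\rangle\le D_\omega(X_*,Z)-D_\omega(X_*,Z^+)-D_\omega(Z^+,Z). \tag{6}$$

### Proposition 1

*Proof.* Let $R=6\rho$ and $C=4LR^2=144L\rho^2$. All iterates satisfy $\|V\|_*\le R$. The stopping test implies (3), because $\|g\|_2\le2s$. It remains to count the steps.

Let $h=\phi(V)-\min_{\|U\|_*\le R}\phi(U)$. If the test fails, then $b>\xi+4\rho s$. By convexity,
$$h\le\langle g,V\rangle+R\|g\|_2\le b+6\rho s\le3b.$$
By smoothness, the step lowers $h$ by at least $\theta b-C\theta^2/2\ge\min\{b,C\}^2/(2C)$.

In the first step, $b=Rs$. Suppose that $b\ge C$ there. The next iterate is $V=-Ruv^\top$, and its gradient $g'$ is within distance $LR$ of $g$. With $s'$ the next value of $s$,
$$\langle g',V\rangle+2\rho s'\le-Rs+LR^2+\tfrac R3(2s+LR)=\tfrac13(C-b)\le0,$$
so the algorithm stops.

Otherwise, $h\le3C$ throughout, and each step lowers $h$ by at least $\max\{h/3,\xi\}^2/(2C)$. While $h>0$, each step therefore raises $1/h$ by at least $1/(18C)$. After $\lceil6C/\xi\rceil$ steps we have $h\le3\xi$, and at most $6C/\xi$ further steps are possible. ∎

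### Theorem 2

*Proof.* Let $F=f-f(X_*)$. By Hölder's inequality and (2),
$$\|X_*\|_{(q)}\le\|X_*\|_*^{1-2/p}\|X_*\|_F^{2/p}\le Br^{-1/p}.$$
As $(k/r)^{2/p}\le e^2<8$,
$$D_\omega(X_*,0)=\omega(X_*)\le8pLB^2/k=N\xi. \tag{7}$$

Consider one iteration, with new values $A^+,X^+,Z^+$. Let $K=[Z^+-Z]_k$ and $d=k^{1/p}\|Z^+-Z\|_{(q)}$. Then
$$\|K\|_*\le d,\qquad\|E\|_F^2\le d^2/k,\qquad D_\omega(Z^+,Z)\ge Ld^2/k. \tag{8}$$
The first bound is Hölder's inequality, and the third is strong convexity. The second follows from $\|E\|_F^2\le\|E\|_2^{2-q}\|Z^+-Z\|_{(q)}^q$ and $\|E\|_2\le k^{-1/q}\|Z^+-Z\|_{(q)}$.

Let $X'=(AX+a(Z+V))/a^2$, so that $G=a\nabla f(X')$. Bounding $f(X)$ and $f(X_*)$ by the tangent plane at $X'$ gives
$$Af(X)+af(X_*)\ge\phi(V)+\langle G,X_*-Z-V\rangle.$$
For $\tilde X=X'+E/a$, smoothness of $\phi$ gives
$$(A+a)f(\tilde X)=\phi(V+E)\le\phi(V)+\langle G,E\rangle+\tfrac L2\|E\|_F^2.$$
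Moreover, $X^+$ is the average of $X$ and $\tilde X$ with weights $(1-\gamma)A$ and $\gamma(A+a)$, which sum to $A^+$. Put $g=\gamma G$. By convexity and $Z+E=Z^+-K$,
$$A^+F(X^+)-AF(X)\le\langle g,Z^+-X_*\rangle+\langle g,V\rangle-\langle g,K\rangle+\tfrac L2\|E\|_F^2.$$

By (3), $\langle g,V\rangle\le\xi-\rho\|g\|_2$. As $\|g\|_2\le L\rho/k$,
$$-\langle g,K\rangle\le\|g\|_2\,d\le\frac{Ld^2}{2k}+\frac{k\|g\|_2^2}{2L}\le\frac{Ld^2}{2k}+\frac\rho2\|g\|_2.$$
On applying (6) and (8), the terms in $d^2$ cancel, and
$$A^+F(X^+)-AF(X)\le D_\omega(X_*,Z)-D_\omega(X_*,Z^+)+\xi-\tfrac\rho2\|g\|_2.$$

If $\gamma<1$, then $\frac\rho2\|g\|_2=4\xi$. Let $N_1$ be the number of such iterations, and let $A_N>0$ be the final value of $A$. Summing and using (7),
$$A_NF(X_N)\le2N\xi-4N_1\xi.$$
If $N_1\ge N/2$, then $F(X_N)\le0$. Otherwise, more than $N/2$ iterations have $\gamma=1$. Each of them raises $\sqrt A$ by at least $1/2$, so $A_N\ge N^2/16$. Hence $F(X_N)\le32\xi/N=256pLB^2/(NT)$.

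By Proposition 1, each call of Algorithm 1 takes $O(k)$ steps. Finally, $X_N$ is a convex combination of the matrices $Z+V+E$, whose nuclear norms are at most $B+6\rho+2B$. ∎

### Corollary 3

*Proof.* Let $X_0$ be the given matrix. Then $X_*-X_0$ satisfies (2) with $B=\sqrt{2r}\,d$. Applying Theorem 2 to $f(X_0+\cdot)$ gives a matrix $X$ with
$$f(X)-f(X_*)\le512\,prLd^2/(NT)\le\mu d^2/32.$$
By strong convexity, $\|X-X_*\|_F\le d/4$. As $\|[X]_r-X\|_F\le\|X_*-X\|_F$, the matrix $[X]_r$ is within $d/2$ of $X_*$. ∎

### Proposition 4

*Proof.* At most $2^{J+1}$ products are needed, and $\mathbb E2^J\le\ell+1$. Averaging $\operatorname{Sk}(M)$ over $J$ gives $\Pi_\ell M$, which equals $M$ almost surely. The summands of $\operatorname{Sk}(M)$ have orthogonal column spaces, so
$$\mathbb E\|\operatorname{Sk}(M)\|_2^2\le\sum_{j=0}^\ell2^j\,\mathbb E\|(I-\Pi_{j-1})M\|_2^2.$$
It suffices to show that $\mathbb E\|(I-\Pi_j)M\|_2^2=O(\|M\|_F^2/b)$ for $b=2^j\ge4$. We follow the argument of [Halko et al., 2011].

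Write $M=U\Sigma V^\top$ with $\Sigma$ of size $m\times m$. The matrix $G=V^\top[\zeta_1,\dots,\zeta_b]$ is standard Gaussian. Use subscripts 1 and 2 for the $b/4$ leading singular indices and the remaining ones. If $x$ is a unit vector with $\Pi_jUx=0$, then $G_1^\top\Sigma_1x_1=-G_2^\top\Sigma_2x_2$. Therefore,
$$\|(I-\Pi_j)M\|_2^2\le\|\Sigma_2\|_2^2+\|\Sigma_2G_2\|_2^2/\sigma_{\min}(G_1)^2.$$

Here, $\|\Sigma_2\|_2^2\le4\|M\|_F^2/b$. By [Halko et al., 2011, Proposition 10.1],
$$\mathbb E\|\Sigma_2G_2\|_2\le\|\Sigma_2\|_F+\sqrt b\,\|\Sigma_2\|_2\le3\|M\|_F.$$
The Gaussian Poincaré inequality bounds the variance of this norm by $\|\Sigma_2\|_2^2$. Its second moment is thus at most $10\|M\|_F^2$.

Finally, $\Pr(\sigma_{\min}(G_1)<\sqrt b/4)\le e^{-b/32}\le32/b$ [Davidson and Szarek, 2001]. On that event, use $\|(I-\Pi_j)M\|_2\le\|M\|_F$. The expectation is then at most $(4+160+32)\|M\|_F^2/b$. ∎

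### Theorem 5

*Proof.* Let $X_*$ minimize $f$ over the ball, and put $F=f-f(X_*)$ and $\delta=L\lambda^2/2$. As in [Devolder et al., 2014], combine (4) with the inequality $t^{1+\alpha}/(1+\alpha)\le\lambda^{\alpha-1}(t^2+\lambda^2)/2$. This gives
$$D_f(Y,X)\le\tfrac L2\|Y-X\|_F^2+\delta. \tag{9}$$
The nonnegative function $D_f(\cdot,X)$ also satisfies (9). Taking a gradient step of size $1/L$ on it from $W$ shows that
$$\|\nabla f(W)-\nabla f(X)\|_F^2\le2L\,(D_f(W,X)+\delta). \tag{10}$$

Consider an inner step from $Z$ to $Z^+$. Let $g=\nabla f(X)$, $d=\|Z^+-Z\|_{(q)}$ and $X^+=(1-\tau)W+\tau Z^+$. By (9) and Young's inequality,
$$f(X^+)\le f(X)+\tau\langle\hat g,X_*-Z\rangle+\tau\langle\hat g,Z^+-X_*\rangle+\frac{\|g-\hat g\|_{(p)}^2}{4L\beta}+\tfrac32L\beta\tau^2d^2+\delta.$$
We bound the terms as follows, with expectations conditional on the past.

- By unbiasedness and convexity, the first two terms have expectation at most $(1-\tau)[f(W)-D_f(W,X)]+\tau f(X_*)$.
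- By (6), the third is at most $3L\beta\tau^2[D_\omega(X_*,Z)-D_\omega(X_*,Z^+)-d^2/2]$.
- By (5) and (10), the fourth has expectation at most $(D_f(W,X)+\delta)/2$.

The terms in $d^2$ cancel. Those in $D_f(W,X)$ have a nonpositive sum, because $\tau\le1/2$.

Let $F_i$ and $\Delta_i$ be the expectations of $F(W)$ and $D_\omega(X_*,Z)$ after outer iteration $i$. Then $F_i\ge0$ and $0\le\Delta_i\le\frac{p-1}2(2B)^2\le\Theta$. Averaging over the $k$ inner steps gives
$$F_i\le(1-\tau_i)F_{i-1}+\frac{3L\beta\tau_i^2}k(\Delta_{i-1}-\Delta_i)+\tfrac32\delta. \tag{11}$$

By (9), the initial $W$ has $F(W)\le LB^2/2+\delta$. The iterations with $i\le0$ have $\tau_i=1/2$, so (11) yields $F_0\le2L\beta\Theta/k+4\delta$.

Now divide (11) by $\tau_i^2$ and sum over $1\le i\le N$. As $(1-\tau_1)/\tau_1^2=2$, and $(1-\tau_i)/\tau_i^2\le1/\tau_{i-1}^2$ for $i\ge2$,
$$F_N\le\tau_N^2\Big(2F_0+\frac{3L\beta\Theta}k\Big)+\tfrac32N\delta\le30LN\lambda^2=30HN\lambda^{1+\alpha}.$$
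This is the claimed bound, since $\beta\Theta=O(B^2\log^22m)$. The query counts follow from Proposition 4. ∎

### Theorem 6

We start from a smoothed maximum [Guzmán and Nemirovski, 2015] under a random rotation [Woodworth and Srebro, 2016]. Each piece is designed so that only a matrix of rank above $k/4$ can lower it substantially. We then insert a low-rank minimizer without changing any answer that the algorithm receives.

*Proof.* Put $S=6N$, $D=200\sqrt{S^3k/r}$ and $R=5D$. Let $\mu=0$ for (a), and $\mu=S/D^2$ for (b). Fix the random bits of the algorithm, and regard its output as one more query point. There are at most $3T$ query points.

**Step 1: An auxiliary function.** Draw $P\in\mathbb R^{Sk\times n}$ uniformly among matrices with orthonormal rows. Split it into blocks $P_1,\dots,P_S$ of $k$ rows. Let $\bar X$ denote the first $k$ rows of $X$, and put $Y_s=\bar XP_s^\top$. Define
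$$\psi(Y)=\sqrt{1+\|Y\|_F^2}-\frac2{\sqrt k}\operatorname{tr}Y.$$
This function is convex, 1-smooth and 3-Lipschitz. As $\operatorname{tr}Y\le\sqrt{\operatorname{rank}Y}\,\|Y\|_F$,
$$\psi(Y)\ge0\quad\text{whenever }\operatorname{rank}Y\le k/4. \tag{12}$$
Set
$$z_0=4\sqrt{1+\|X\|_F^2}-R,\qquad z_s=\psi(Y_s)-4s\quad(1\le s\le S),\qquad z_{S+1}=-4(S+1),$$
and
$$f_0(X)=\max_{w\ge0,\ \sum w_s=1}\ \langle w,z(X)\rangle-\tfrac12\|w\|^2.$$

The maximizer $w$ is the projection of $z$ onto the simplex. Hence it is 1-Lipschitz in $z$, and $w_s=0$ whenever $z_s\le\max_jz_j-1$. The function $f_0$ is convex, with $\nabla f_0=\sum_sw_s\nabla z_s$.

Each $z_s$ is 4-Lipschitz and 4-smooth. The map $X\mapsto z$ is 5-Lipschitz, because the blocks of $P$ are orthogonal. Thus, $f_0$ is 4-Lipschitz and 29-smooth. Also,
$$f_0(0)\le0,\qquad f_0(X)\ge\max\{-5S,\ 4\|X\|_F-R-\tfrac12\}. \tag{13}$$

**Step 2: What the queries reveal.** Run the algorithm on $f_0+\frac\mu2\|\cdot\|_F^2$. We maintain a subspace $\mathcal W\subseteq\mathbb R^n$ on which $P$ is known, and subspaces $\mathcal U_s\subseteq\mathbb R^k$ on which $P_s^\top$ is known. All are initially zero. A query is processed in two stages.

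1. Take in turn the rows of $\bar X$ and, for a cheap query, the rows of $\bar\Xi$ and the vector $v$. If the vector is not in $\mathcal W$, let $y$ be its normalized component orthogonal to $\mathcal W$. Reveal $Py$, and add $y$ to $\mathcal W$. Afterwards, $w$ and all $Y_s$ are known.
2. Take each $1\le s\le S$ with $w_s>0$. For a cheap query, let $\eta=\nabla\psi(Y_s)^\top\bar u$. Reveal $P_s^\top\eta$, add it to $\mathcal W$, and add $\eta$ to $\mathcal U_s$. For a full query, do this for all $\eta$ in a basis of $\mathbb R^k$.

The nonzero rows of $\nabla z_s$ are those of $\nabla\psi(Y_s)P_s$, so the revealed data determine the answer. For the output point, only stage 1 is performed.

At most $Q=3T(2k+1)$ vectors $y_j$ arise in stage 1, and they are orthonormal. Since $D^2QSk=O(T^5)$, a large enough $c_0$ ensures that
$$\dim\mathcal W\le Q+Sk\le n/2,\qquad\varepsilon:=\sqrt{20QSk/n}\le1/(6R).$$

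Let $O$ be an orthogonal matrix that fixes $\mathcal W$ pointwise. Replacing $P$ by $PO$ preserves the uniform law and changes none of the revealed vectors. By induction over the reveals, the conditional law of $P$ is invariant under all such $O$. Thus, the conditional mean of $\|Py\|^2$ is the same for all unit $y\perp\mathcal W$, and is at most $\|P\|_F^2/(n/2)=2Sk/n$. By Markov's inequality,
$$\textstyle\sum_j\|Py_j\|^2\le\varepsilon^2 \tag{14}$$
with probability at least $0.9$.

Assume (14). Every $x\in\mathcal W$ can be written as $x=y+\sum_sP_s^\top\eta_s$, with $y\in\operatorname{span}\{y_j\}$ and $\eta_s\in\mathcal U_s$. Then $\|Py\|\le\varepsilon\|y\|$ and $\|x\|\ge\|(I-P^\top P)y\|\ge\|y\|/2$. Hence $\|P_sx-\eta_s\|\le2\varepsilon\|x\|$. Apply this to the rows of $\bar X$ after stage 1. We find that
$$\|X\|_F\le R\ \Longrightarrow\ Y_s\text{ is within Frobenius distance }\tfrac13\text{ of a matrix of rank at most }\dim\mathcal U_s. \tag{15}$$

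**Step 3: The pieces are reached one at a time.** Call $s$ *open* if $\dim\mathcal U_s>k/4$, and let $\sigma$ be the first index that is not open. We claim that, under (14), every query has $\sigma\le S$, and has $\mathcal U_s=\{0\}$ and $w_s=0$ for $s>\sigma$.

Suppose that this held for all earlier queries. Then $\mathcal U_s=\{0\}$ for $s>\sigma$. Each open index has used one full query, or more than $k/4$ cheap queries, while it was the first index not open. Therefore $\sigma\le1+N+4T/k\le S$.

If $\|X\|_F>R$, then $z_0>3\|X\|_F\ge z_s+1$ for all $s\ge1$, so $w_0=1$. Otherwise, (12) and (15) give $z_\sigma\ge-1-4\sigma$. For $s>\sigma$, (15) and the definition of $z_{S+1}$ give $z_s\le2-4s\le z_\sigma-1$. This proves the claim. In particular, $w_{S+1}=0$ at every query point.

**Step 4: A low-rank point.** If $k=r$, let $\Gamma=I_k$. Otherwise, let $\Gamma=\frac1r\sum_{i=1}^r\chi_i\chi_i^\top$, where the $\chi_i$ are independent and uniform in $\{\pm1\}^k$. The run above is independent of $\Gamma$. Define $X_*$ by
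$$\bar X_*=\frac{44S}{\sqrt k}\,\Gamma\sum_{s=1}^SP_s,$$
with all other rows zero. It has rank at most $r$.

We have $\operatorname{tr}\Gamma=k$ and $\mathbb E\|\Gamma\|_F^2\le2k^2/r$. With probability at least $0.9$, $\|\Gamma\|_F^2\le20k^2/r$, and then
$$\|X_*\|_F^2=44^2S^3\|\Gamma\|_F^2/k\le D^2. \tag{16}$$

Fix a query point $X$, and let $M_s=Y_s/\sqrt{1+\|Y_s\|_F^2}$. For $1\le s\le S$, the tangent plane of $z_s$ at $X$, evaluated at $X_*$, is at most
$$1-88S+\frac{44S}{\sqrt k}\langle M_s,\Gamma\rangle\le1-44S+\frac{44S}{\sqrt k}\langle M_s,\Gamma-I\rangle.$$
Under (16), the corresponding value for $z_0$ is at most $z_0(X_*)\le4-D\le1-44S$.

Let $t_X$ be the tangent plane of $f_0$ at $X$, and put $M=\sum_{s=1}^Sw_sM_s$. We have $f_0(X)\le\langle w,z\rangle$, and $w_{S+1}=0$ under (14). Thus, under (14) and (16),
$$t_X(X_*)\le1-44S+\frac{44S}{\sqrt k}\langle M,\Gamma-I\rangle.$$

The last term vanishes if $k=r$. Otherwise, we use the Hanson-Wright inequality [Rudelson and Vershynin, 2013]. It states that, for a uniform sign vector $\chi$, a fixed matrix $\Lambda$ and an absolute constant $c_1>0$,
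$$\Pr\big(|\chi^\top\Lambda\chi-\operatorname{tr}\Lambda|>t\big)\le2\exp\big(-c_1\min\{t^2/\|\Lambda\|_F^2,\ t/\|\Lambda\|_2\}\big).$$
Take $\Lambda$ block diagonal with $r$ blocks $M/r$, and $t=\sqrt k/2$. The matrix $M$ is independent of $\Gamma$, and $\|M\|_F\le1$. Hence $\langle M,\Gamma-I\rangle\le\sqrt k/2$, except with probability $2e^{-c_1r\sqrt k/4}$. For large $c_0$, a union bound over the $3T$ points costs at most $0.1$. With probability at least $0.7$, we therefore have both (16) and
$$t_X(X_*)\le1-22S\quad\text{at every query point }X. \tag{17}$$

**Step 5: Making it the minimizer.** Define
$$f_1(X)=-20S-\mu\langle X_*,X-X_*\rangle+\tfrac{29}2\|X-X_*\|_F^2,\qquad f_2=(\max\{f_0^*,f_1^*\})^*,$$
where the superscript $*$ denotes the convex conjugate. This use of conjugates is familiar from smooth interpolation [Taylor et al., 2017]. The function $f_2$ is the largest convex function below both $f_0$ and $f_1$. Its conjugate is $\frac1{29}$-strongly convex, with domain inside the ball of radius 4. Thus, $f_2$ is 29-smooth and 4-Lipschitz. Let $f=f_2+\frac\mu2\|\cdot\|_F^2$.

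If a tangent plane of one of $f_0,f_1$ lies below the other, it also lies below $f_2$. Then $f_2$ has the same value and gradient at the point of tangency. We use this twice.

First, under (16), the tangent plane of $f_1$ at $X_*$ is at most $-19S+(S/D)\|X\|_F$. It lies below $f_0$ by (13): use the first lower bound when $\|X\|_F\le2D$, and the second otherwise. Hence $\nabla f(X_*)=0$, so $X_*$ minimizes $f$, and $-20S\le f(X_*)\le-19S$.

Second, at a query point $X$, (17) and $\mu D\le1$ give
$$\min(f_1-t_X)=-20S-t_X(X_*)-\tfrac1{58}\|\nabla f_0(X)+\mu X_*\|_F^2\ge2S-1-\tfrac{25}{58}>0.$$
Thus, $f_2$ and $f_0$ have the same value and gradient at every query point. The run on $f$ coincides with the run in Step 2, and $f(\hat X)\ge f_0(\hat X)\ge-5S$. Consequently,
$$f(\hat X)-f(X_*)\ge14S,\qquad f(0)-f(X_*)\le20S. \tag{18}$$

**Step 6: Conclusion.** By averaging, there is a fixed pair $(P,\Gamma)$ satisfying (16) for which (18) holds with probability at least $0.7$ over the algorithm's random bits.

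For (b), $f$ is 30-smooth and $\mu$-strongly convex, so $\kappa r\le30rD^2/S=O(NT)$. Its unique minimizer $X_*$ is nonzero, and (18) gives the claim.

For (a), gradients of $f$ at distance $t$ differ by at most $\min\{8,29t\}\le29t^\alpha$. Let $b=B/(\sqrt rD)$. The function $\frac H{29}b^{1+\alpha}f(X/b)$ satisfies (4), and its minimizer $bX_*$ satisfies (2). Applying the above to the correspondingly rescaled algorithm gives an error of at least
$$\frac{14HS}{29}\left(\frac B{200\sqrt{S^3k}}\right)^{1+\alpha}\ge\frac{c\,HB^{1+\alpha}}{N^\alpha\,T^{(1+\alpha)/2}}.$$

For exact rank-one SVDs, process all $m$ rows of $X$ in stage 1. This multiplies the required $n$ by at most $m$. As $PP^\top=I$, the product of the gradient with its transpose is then known after stage 1. It determines the leading singular value and the left singular vector $u$. Stage 2 with this $u$ supplies the right singular vector, and the rest of the proof is unchanged. ∎
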